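\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dt}{\tfrac{d}{dt}}
\newcommand{\re}{\mathrm{re}}
\newcommand{\im}{\mathrm{im}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}

\title{A theory of dissipative linear differential systems\\ for arbitrary quadratic supply rates}
\author{Claude}
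\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give necessary and sufficient conditions for a system of linear ordinary differential equations with constant coefficients to be dissipative, in the sense that the supply which can be extracted from it is bounded. The supply rate is any quadratic form, and the system need not be controllable, observable or stabilizable. The result has three parts. Part 1 characterizes dissipativity under the definitions of both Willems and Hughes, which turn out to differ. Part 2 reduces the last of the conditions to a comparison of decay rates when the system is stabilizable. Part 3 shows that dissipativity is decidable for rational data, but is coNP-hard and not semialgebraic, and that Hilbert's tenth problem over $\Q$ reduces to the problem of tuning parameters to make a system dissipative. These negative results use unstable uncontrollable modes.
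\end{abstract}

\noindent\emph{Key words:} Dissipative system; Storage function; Linear system; Controllability; Behavior; Decidability.

\section{Introduction}\label{sec:intro}

A system is \emph{dissipative} if only a bounded amount of supply can be drawn from it after any given instant. \citet{W72} showed that a state-space system has this property exactly when it has a non-negative storage function. For a linear system with a quadratic supply rate, the storage function can be taken to be quadratic, so dissipativity becomes a linear matrix inequality. This reduction underlies much of optimal control, robust control and network synthesis. But its proof requires the system to be controllable.

The problem of removing this requirement was raised by \citet{CWB} and \citet{W07}. \citet{H17} solved it for the supply rate $i^Tv$ and systems $P(\dt)i=Q(\dt)v$ in which $P$ and $Q$ are square. Such a system is passive if and only if $(P,Q)$ is a \emph{positive-real pair}, and the linear matrix inequality remains an exact test. Non-expansive systems were treated in \citet{H18}; see also the survey by \citet{HB}. In these results, the system has at least as many inputs as the supply rate has positive eigenvalues. To our knowledge, no criterion is known for uncontrollable systems without this link between the system and the supply rate. The link is broken even for the supply rate $i^Tv$ if a network is subject to one additional independent equation.

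This paper solves the problem for every finite-dimensional, continuous-time, linear time-invariant system and every quadratic supply rate. We call the result the \emph{dissipative behavior theorem}. Part 1 (Theorem \ref{thm:1}) gives necessary and sufficient conditions for dissipativity as defined by Hughes, and also for the weaker property defined by \citet{W07}. Three of the conditions are algebraic. The fourth concerns the growth of an explicit matrix whose entries do not oscillate. Part 2 (Theorem \ref{thm:2}) treats stabilizable systems. There the two definitions agree, and the fourth condition says that certain uncontrollable modes must decay sufficiently fast. Part 3 (Theorem \ref{thm:3}) shows that the conditions can be decided by an algorithm when the data are rational. It also shows why nothing like a positive-real pair can serve in general: dissipativity is coNP-hard to decide, and it can depend on whether the ratio of two frequencies is rational. In combination with the recently announced negative solution of Hilbert's tenth problem over $\Q$ \citep{OAI,BB}, Part 3 implies that no algorithm decides whether an affine family of linear systems has a dissipative member.

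Section \ref{sec:di} recalls the classical result and shows how it fails. Section \ref{sec:def} compares the two definitions of dissipativity. The theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}, after preliminary results in Section \ref{sec:prelim}. Background material is collected in three appendices, as numbered notes (A1, A2, etc.).

We use the following notation. $\C_-$ is the open left-half plane, $\overline{\C}_+$ is the closed right-half plane, $j=\sqrt{-1}$, and $\N=\{0,1,\ldots\}$. The real $m\times n$ polynomial matrices are denoted $\R^{m\times n}[\xi]$, and $G^\star(\xi):=G(-\xi)^T$. Block column and block diagonal matrices are denoted by $\col$ and $\diag$, the Euclidean norm by $|\cdot|$, and positive (non-negative) definiteness by $>0$ ($\geq0$). Matrices with no rows or no columns are allowed. A function is \emph{eventually bounded below} if its lower limit as $t\to\infty$ is not $-\infty$. In estimates, $K$ denotes a constant that may change from one occurrence to the next. We consider behaviors
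\begin{equation}\label{eq:B}
\B=\{w\in\mathcal{C}^\infty(\R,\R^q)\mid R(\dt)w=0\},\qquad R\in\R^{g\times q}[\xi],
\end{equation}
with supply rate $w^T\Sigma w$, where $\Sigma=\Sigma^T\in\R^{q\times q}$. No assumption is made on $R$ or $\Sigma$. Supply rates that involve derivatives are covered by including those derivatives in $w$.

\section{The dissipation inequality}\label{sec:di}

Consider the state-space system
\begin{equation}\label{eq:ss}
\dot x=A_sx+B_su,\qquad w=\col(x,u),
\end{equation}
with locally square integrable input. A \emph{storage function} is a function $S$ of the state, with values in $[0,\infty)$, such that
\[
S(x(t_1))-S(x(t_0))\leq\int_{t_0}^{t_1}w^T\Sigma w\,dt
\]
for all solutions and all $t_1\geq t_0$. No regularity is required of $S$. The \emph{available storage} $S_a(x_0)$ is the supremum of $-\int_0^{t_1}w^T\Sigma w\,dt$ over all $t_1\geq0$ and all solutions with $x(0)=x_0$. A storage function exists if and only if $S_a$ is finite everywhere, and $S_a$ is then the least one \citep[Part I, Theorem 1]{W72}. The classical result for linear systems is the following \citep{W71,WT}.

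\begin{lem}\label{lem:classical}
If $(A_s,B_s)$ is controllable, then the following are equivalent:
\begin{enumerate}[label=\arabic*.,nosep]
\item The system \eqref{eq:ss} has a storage function.
\item There exists a real $P\geq0$ such that $\begin{bmatrix}A_s^TP+PA_s&PB_s\\ B_s^TP&0\end{bmatrix}\leq\Sigma$.
\end{enumerate}
\end{lem}

\citet[Theorem 13]{H17} showed that controllability is unnecessary when the supply rate is the inner product of the input with an output. Other work on uncontrollable systems \citep[e.g.,][]{CWB,PB} asks for a storage function that is quadratic by definition and may be indefinite. The next three examples show that, for general supply rates, condition 1 is not a question about quadratic functions.

\begin{exa}\label{ex:gap}
Let $\dot x_1=x_1+u$ and $\dot x_2=-ax_2$ with $a>0$, and let the supply rate be
\[
u^2+\dt(2x_1x_2)=u^2+2ux_2+2(1-a)x_1x_2 .
\]
For every $a$, this system is stabilizable, and the indefinite function $2x_1x_2$ satisfies the dissipation inequality. We will see in Remark \ref{rem:gap} that a storage function exists if and only if $a\geq1$. But condition 2 of Lemma \ref{lem:classical} fails for all $a>1$. Indeed, its $(1,1)$ entry gives $P_{11}=0$, so $P_{12}=0$, and its $(1,2)$ entry then gives $a=1$.
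\end{exa}

\begin{exa}\label{ex:unb}
Let $\dot x_1=2x_1$ and $\dot x_2=x_2$, with supply rate $\dt(x_1^2-2x_1x_2)=x_1(4x_1-6x_2)$. With $i=x_1$ and $v=4x_1-6x_2$, this is a one-port described by two equations. If $x(0)=(a,b)$, then the supply over $[0,t]$ is $a^2(e^{4t}-1)-2ab(e^{3t}-1)$. This is bounded below, so $S_a$ is finite. But the choice $e^t=1/a$ gives $S_a(a,1)\geq a^{-2}-1$ for $0<a<1$. Hence no storage function is locally bounded.
\end{exa}

\begin{exa}\label{ex:rat}
For $\omega\in\R$, consider the sixth order system with states $v_1,v_2\in\C$ and $x_2,x_3\in\R$, where
\[
\dot v_1=(2+j)v_1,\qquad \dot v_2=(2+j\omega)v_2,\qquad \dot x_2=x_2,\qquad \dot x_3=0,
\]
and the supply rate is $\dt\big((\Im v_1)^2+(\Im v_2-x_2)^2+(\Re v_1-\Re v_2)^2+x_2x_3\big)$. We prove in Section \ref{sec:proofs} that this system has a storage function if and only if $\omega$ is rational.
\end{exa}

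\section{Dissipativity}\label{sec:def}

There are two definitions of dissipativity that refer only to trajectories.

\begin{defn}\label{def:diss}
The behavior $\B$ in \eqref{eq:B} is \emph{dissipative} if, for each $w\in\B$ and $t_0\in\R$, there exists $K\in\R$ such that
\[
-\int_{t_0}^{t_1}\hat w^T\Sigma\hat w\,dt<K
\]
for all $t_1\geq t_0$ and all $\hat w\in\B$ that agree with $w$ on $(-\infty,t_0)$. It is \emph{weakly dissipative} if this is required only for $\hat w=w$.
\end{defn}

The first property is that of \citet[Definition 5]{H17}, written for a general supply rate. The second is that of \citet[Section 8]{W07}. The smooth solutions of \eqref{eq:ss} form a dissipative behavior if and only if $S_a$ is finite. This is because the past fixes $x(t_0)$, every state occurs, and the smooth continuations of a smooth input are dense in $\mathcal{L}_2[t_0,t_1]$.

\citet[Section 3]{H17} notes that the two definitions agree for the systems in that paper, and separates them by a time-varying example. In fact they differ for time-invariant linear systems.

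\begin{exa}\label{ex:weak}
Let $\dot x_1=u$, $\dot x_2=x_2$ and $\dot x_3=x_2+x_3$, with supply rate $u^2+\dt(2x_1x_2+x_2x_3)$. Let $x(0)=(a,b,c)$. The minimum of $\int_0^t(u^2+2be^tu)\,ds$ is $-tb^2e^{2t}$, and $x_2(t)x_3(t)=b(c+tb)e^{2t}$. So the least supply over $[0,t]$ is
\[
bc(e^{2t}-1)+2ab(e^t-1).
\]
This is unbounded below if $bc<0$, so the system is not dissipative. It is bounded below if $bc>0$ or $b=0$. Every trajectory either has $x_2\equiv0$ or eventually has $x_2x_3>0$, so the system is weakly dissipative.
\end{exa}

In this example any prescribed amount of supply can be extracted, but only by acting early enough. Theorem \ref{thm:1} shows that the starting time is the only difference between the two definitions.

\section{The dissipative behavior theorem}\label{sec:main}

Let $M\in\R^{q\times m}[\xi]$ be as in note A1, so the controllable part of $\B$ is the image of $M(\dt)$. Let $\Pi:=M^\star\Sigma M$. Our first two conditions are:
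\begin{enumerate}[leftmargin=1.3cm]
\item[(I)] $\Pi(j\omega)\geq0$ for all $\omega\in\R$.
\item[(II)] If $b\in\R^m[\xi]$ satisfies $b^\star\Pi=0$, then $b^\star M^\star\Sigma=h^TR$ for some $h\in\R^g[\xi]$.
\end{enumerate}
Condition (I) is the usual frequency inequality. Condition (II) is the counterpart of the coupling condition in the definition of a positive-real pair. The other conditions involve the matrices in the next lemma, which is proved in Section \ref{sec:prelim}.

\begin{lem}\label{lem:data}
Let (I) and (II) hold, let $\nu:=\max(1,\deg M)$, and let $J(\xi):=\col(I_m,\xi I_m,\ldots,\xi^{\nu-1}I_m)$. There exist $D\in\R^{r\times m}[\xi]$ and real matrices $C$, $F\in\R^{d\times d}$, $X=X^T$, $N$, $E$, $A\in\R^{n\times n}$ and $B$ such that:
\begin{enumerate}[label=\arabic*.]
\item $\B=\{M(\dt)\ell+Ce^{Ft}z\mid\ell\in\mathcal{C}^\infty(\R,\R^m),\ z\in\R^d\}$, and every eigenvalue of $F$ is an uncontrollable mode of $\B$.
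\item $D(\lambda)$ has full row rank for all $\lambda\in\C_-$, and
\begin{align}
M(\zeta)^T\Sigma M(\eta)&=D(\zeta)^TD(\eta)+(\zeta+\eta)J(\zeta)^TXJ(\eta),\label{eq:X}\\
M(\zeta)^T\Sigma C&=J(\zeta)^TN(\zeta I+F).\label{eq:N}
\end{align}
\item The rows of $EJ$ are a basis, over $\R$, for the polynomial row vectors of the form $fD$ with $f$ rational and strictly proper; and $(\xi I-A)EJ(\xi)=BD(\xi)$.
\end{enumerate}
For any such matrices, $(A,B)$ is controllable and $\spec(A)\subset\overline{\C}_+$.
\end{lem}

All of our results hold for any choice of these matrices. The third condition is:
\begin{enumerate}[leftmargin=1.3cm]
\item[(III)] $X\geq0$, and $N^Tp=0$ whenever $Xp=0$ and $Ep=0$.
\end{enumerate}
If (III) holds then, for each real $n\times n$ matrix $W>0$, we can define a symmetric matrix $\Gamma(W)\geq0$ by
\begin{equation}\label{eq:Gamma}
z^T\Gamma(W)z=\max_p\big(2p^TNz-p^T(X+E^TW^{-1}E)p\big).
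\end{equation}
Evidently $\Gamma(W)$ is non-decreasing in $W$. It is also a continuous rational function of $W$, since it equals $N^T(X+E^TW^{-1}E+P)^{-1}N$ with $P$ the orthogonal projector onto $\ker X\cap\ker E$.

For the last condition, split $F=F_\re+F_\im$ and $A=A_\re+A_\im$ into commuting parts with real and with imaginary spectrum, as in note B1. Let $\T$ be the closure of $\{e^{F_\im t}\mid t\in\R\}$. This is a torus, determined by the rational relations between the frequencies of the uncontrollable modes. By note B2, there are symmetric matrices $Y_F,\Delta_F,Y_A,\Delta_A$ with
\begin{equation}\label{eq:avg}
C^T\Sigma C=Y_F+F^T\Delta_F+\Delta_FF,\qquad BB^T=Y_A+A\Delta_A+\Delta_AA^T,
\end{equation}
where $\theta^TY_F\theta=Y_F$ for all $\theta\in\T$, and $Y_A$ is the time average of $e^{A_\im t}BB^Te^{A_\im^Tt}$. For any such matrices, let
\begin{align*}
H(t)&:=e^{F_\re^Tt}\Delta_Fe^{F_\re t}+\int_0^te^{F_\re^Ts}Y_Fe^{F_\re s}ds,&
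V(t)&:=\int_0^te^{A_\re s}Y_Ae^{A_\re^Ts}ds-\Delta_A,\\
\Omega(t,\tau)&:=H(t)-e^{F_\re^Tt}\,\Gamma\big(V(t-\tau)\big)\,e^{F_\re t},&
\mu(t,\tau,z)&:=\min_{\theta\in\T}\,(\theta z)^T\Omega(t,\tau)(\theta z).
\end{align*}
We show in \eqref{eq:sandwich} that $V(t)>0$ for large $t$, so $\Omega$ and $\mu$ are defined when $t-\tau$ is large. The entries of $\Omega$ are rational functions of $t$, $\tau$ and real exponentials of $t$ and $\tau$; they contain no sines or cosines. The last condition has two versions:
\begin{enumerate}[leftmargin=1.3cm]
\item[(IV)] For each $z\in\R^d$, $\mu(\cdot,0,z)$ is eventually bounded below.
\item[(IV$'$)] For each $z\in\R^d$, there exists $\tau\in\R$ such that $\mu(\cdot,\tau,z)$ is eventually bounded below.
\end{enumerate}

\begin{thm}[Dissipative behavior theorem, Part 1]\label{thm:1}
Let $\B$ be as in \eqref{eq:B}.
\begin{enumerate}[label=\arabic*.,nosep]
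\item $\B$ is dissipative if and only if (I), (II), (III) and (IV) hold.
\item $\B$ is weakly dissipative if and only if (I), (II), (III) and (IV$'$) hold.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:ss}
Let $\B$ be the set of smooth solutions of \eqref{eq:ss}. A storage function exists if and only if (I)--(IV) hold. A locally bounded storage function exists if and only if (I)--(III) hold and, for some $K$, $\Omega(t,0)\geq-KI$ for all large $t$.
\end{cor}

\begin{rem}
In Example \ref{ex:weak} we may take $z=(b,c)$, $\T=\{I\}$ and $V(t)=t$, which gives $\mu(t,\tau,z)=b(c+\tau b)e^{2t}$. So (IV$'$) holds and (IV) does not.

Whenever the uncontrollable modes are all real, $\T=\{I\}$ and (IV) is a matter of linear algebra. Write $\Omega(t,0)=\sum_kf_k(t)\Omega_k/\delta(t)$, where $\delta$ is an eventually positive common denominator and the $f_k$ are functions $t^ie^{\rho t}$, listed in decreasing order of growth. Retain those $k$ for which $f_k/\delta\to\infty$. Then (IV) says that the first non-zero $z^T\Omega_kz$, if any, is positive. Equivalently, each retained form is non-negative on the subspace where the earlier ones vanish.
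\end{rem}

For stabilizable systems the torus plays no part. Given the matrices of Lemma \ref{lem:data}, let
\[
\mathcal{N}:=\{p\in\R^{m\nu}\mid Xp=0\text{ and }e^{-At}Ep\to0\text{ as }t\to\infty\}.
\]
For $p\in\mathcal{N}$, let $\alpha(p)$ and $\beta(p)$ be the exponential decay rates of $e^{-At}Ep$ and $e^{F^Tt}N^Tp$, respectively, where the zero function has rate $\infty$.

\begin{thm}[Dissipative behavior theorem, Part 2]\label{thm:2}
Let $\B$ in \eqref{eq:B} be stabilizable. Then the following are equivalent:
\begin{enumerate}[label=\arabic*.,nosep]
\item $\B$ is dissipative.
\item $\B$ is weakly dissipative.
\item (I) and (II) hold, $X\geq0$, and there exists $K$ such that
\begin{equation}\label{eq:gap}
|e^{F^Tt}N^Tp|\leq K\,|e^{-At}Ep|\quad\text{for all }p\in\mathcal{N}\text{ and }t\geq0.
\end{equation}
\end{enumerate}
If $\B$ is given by \eqref{eq:ss}, then these are also equivalent to the existence of a locally bounded storage function. Furthermore, whenever (I) and (II) hold:
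\begin{enumerate}[label=(\roman*),nosep]
\item \eqref{eq:gap} implies that $\beta(p)\geq\alpha(p)$ for all $p\in\mathcal{N}$, and the converse holds if $A$ and $F$ are diagonalizable over $\C$.
\item \eqref{eq:gap} holds if $\beta(p)>\alpha(p)$ for all $p\in\mathcal{N}$ with $N^Tp\neq0$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:gap}
Informally, $\mathcal{N}$ describes the motions that can be built up exponentially from rest at no net supply. An uncontrollable mode that is coupled to such a motion must die out at least as fast as the motion grows. In Example \ref{ex:gap} we may take $M=\col(1,0,\xi-1)$, $D=\xi-1$, $C=\col(0,1,0)$, $F=-a$, $X=0$ and $N=E=A=B=1$. Then \eqref{eq:gap} reads $e^{-at}\leq Ke^{-t}$, which holds if and only if $a\geq1$.
\end{rem}

\begin{thm}[Dissipative behavior theorem, Part 3]\label{thm:3}\leavevmode
\begin{enumerate}[label=\arabic*.,nosep]
\item There is an algorithm which, given $R$ and $\Sigma$ with rational (or real algebraic) coefficients, decides whether $\B$ is dissipative and whether it is weakly dissipative.
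\item Both questions are coNP-hard, even for systems $\dot w=A_sw$ with rational data.
\item Given $f\in\mathbb{Z}[y_1,\ldots,y_s]$, one can construct $\Sigma$ and polynomial matrices $R_0,\ldots,R_l$, with $l\geq s$ and rational coefficients, that have the following property. The set of $k\in\R^l$ for which $R=R_0+\sum_ik_iR_i$ defines a dissipative behavior is mapped bijectively onto the set of rational zeros of $f$ by $k\mapsto(k_1,\ldots,k_s)$.
\end{enumerate}
\end{thm}

\begin{rem}
By statement 3, or by Example \ref{ex:rat}, dissipativity is not a semialgebraic property of the coefficients of $R$ and $\Sigma$. So it cannot be expressed by any finite system of matrix inequalities that depends polynomially on those coefficients.

The preprints of \citet{OAI} and \citet{BB} show that no algorithm decides whether a polynomial with integer coefficients has a rational zero. Given that result, statement 3 shows that no algorithm decides whether an affine family has a dissipative member, although each member with rational coefficients can be tested. Nothing else in this paper relies on those preprints.

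Any supply rate has the form $i^Tv$ with $i=w$ and $v=\Sigma w$. So Theorem \ref{thm:3} applies to the passivity of $P(\dt)i=Q(\dt)v$ once $P$ and $Q$ are allowed to be non-square.
\end{rem}

\begin{rem}
Replacing the oscillatory part of a linear flow by a torus, and then comparing leading terms, is a method from the verification of linear dynamical systems; see \citet{AKOW}. For a single prescribed trajectory it gives only an over-approximation, and exact asymptotic questions lead to problems of Diophantine approximation \citep{COW}. That quantifying over all initial states can remove such difficulties was seen for linear programs by \citet{Tiw}. Here, a category argument shows that the torus gives the exact answer. The inputs cause further oscillations, whose phases are not at the disposal of the initial state. These are removed by the comparison \eqref{eq:sandwich}.

Dissipativity should also be distinguished from well-posedness of the free-endpoint linear quadratic problem \citep{Tre,VSB}. That problem admits only inputs whose cost has a limit, and we make no claim about it.
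\end{rem}

\section{Dissipative behaviors and stationary trajectories}\label{sec:prelim}

In this section we reduce Definition \ref{def:diss} to a statement about a family of quadratic forms on $\R^d$. The first lemma adapts an argument from \citet[Section 5]{H17}.

\begin{lem}\label{lem:nec}
If $\B$ is weakly dissipative, then (I) and (II) hold.
\end{lem}

\begin{proof}
Suppose that $\bar c^T\Pi(j\omega)c<0$ for some $c\in\C^m$ and $\omega\in\R$. By continuity we may take $\omega\neq0$. Then $w=\Re(M(j\omega)ce^{j\omega t})\in\B$ has a periodic supply rate with mean $\frac12\bar c^T\Pi(j\omega)c<0$, so $\B$ is not weakly dissipative. This proves (I).

Next, let $b^\star\Pi=0$, let $a\in\B_a$ (note A1), and let $\gamma:=(b^\star M^\star)(\dt)\Sigma a$. If $\phi$ is smooth with compact support and $v:=(Mb)(\dt)\phi$, then integration by parts gives
\[
\int v^T\Sigma v\,dt=0,\qquad \int v^T\Sigma a\,dt=\int\phi\gamma\,dt .
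\]
Suppose that $\gamma\neq0$. Being analytic, $\gamma$ does not vanish identically on any interval. So for each $k\in\N$ there is a $\phi_k$ supported in $(k,k+1)$ such that the supply of $a+(Mb)(\dt)\phi_k$ over $[k,k+1]$ is $-1$. The trajectory $a+(Mb)(\dt)\sum_k\phi_k$ then contradicts weak dissipativity. Thus $(b^\star M^\star)(\dt)\Sigma$ annihilates $\B_a$. It also annihilates $\B_c$, as $b^\star\Pi=0$. So (II) follows from note A2.
\end{proof}

We call $w\in\B$ \emph{stationary} if $M^\star(\dt)\Sigma w=0$; this is the Euler--Lagrange equation of the supply. The role of (II) is to make every trajectory the sum of a controllable trajectory and a stationary one.

\begin{proof}[Proof of Lemma \ref{lem:data}]
\textbf{Statement 1.} Let $\Pi=U_1\diag(\delta_1,\ldots,\delta_r,0,\ldots,0)U_2$ be a Smith form, with $U_1,U_2$ unimodular and $\delta_i\neq0$. Given $a\in\B_a$, let $f:=(U_1^{-1}M^\star)(\dt)\Sigma a$. The last $m-r$ rows of $U_1^{-1}$ annihilate $\Pi$, so the last $m-r$ entries of $f$ vanish by (II). For $i\leq r$, the equation $\delta_i(\dt)h_i=f_i$ has an exponential polynomial solution whose exponents are among those of $a$. Let $\ell_a:=U_2^{-1}(\dt)\col(h_1,\ldots,h_r,0,\ldots,0)$. Then $\Pi(\dt)\ell_a=M^\star(\dt)\Sigma a$, so $a-M(\dt)\ell_a$ is stationary.

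Let $a$ run through a basis of $\B_a$. The resulting stationary trajectories and their derivatives span a finite-dimensional space which, together with $\B_c$, spans $\B$. If the columns of $\Phi$ are a basis of this space, then $\dot\Phi=\Phi F$ for some $F$ whose eigenvalues are uncontrollable modes. So $\Phi(t)=Ce^{Ft}$ with $C:=\Phi(0)$.

\textbf{Statement 2.} By (I) and note A3, $\Pi=D^\star D$ for some $D$ with full row rank on $\C_-$. Taking traces on the imaginary axis shows that $\deg D\leq\nu$. The matrix $M(\zeta)^T\Sigma M(\eta)-D(\zeta)^TD(\eta)$ vanishes when $\zeta=-\eta$, so it is divisible by $\zeta+\eta$. The quotient has degree less than $\nu$ in each variable, and is transposed by interchanging them. This gives \eqref{eq:X}. Next, write $M(\xi)=\sum_iM_i\xi^i$. As the columns of $Ce^{Ft}$ are stationary, $\sum_iM_i^T\Sigma C(-F)^i=0$. Hence $M(\zeta)^T\Sigma C=\sum_iM_i^T\Sigma C(\zeta^iI-(-F)^i)$, which is divisible on the right by $\zeta I+F$. This gives \eqref{eq:N}.

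\textbf{Statement 3.} The polynomial rows $fD$ with $f$ strictly proper have degree less than $\nu$, so they have a basis of the form $EJ$. If $fD$ is such a row and $f_0:=\lim_{\xi\to\infty}\xi f(\xi)$, then $\xi fD=(\xi f-f_0)D+f_0D$, and $(\xi f-f_0)D$ is another such row. This gives $A$ and $B$.

Finally, $EJ=(\xi I-A)^{-1}BD$. So $\gamma^T(\xi I-A)^{-1}B=0$ implies $\gamma^TEJ=0$ and hence $\gamma=0$, which shows that $(A,B)$ is controllable. If $\gamma\in\C^n$ is non-zero and $\gamma^TA=\lambda\gamma^T$, then $\gamma^TB\neq0$ and $\gamma^TBD(\lambda)=0$. Hence $\lambda\notin\C_-$.
\end{proof}

For the remainder of this section, we assume (I) and (II) and fix matrices as in Lemma \ref{lem:data}. Let $W(t):=\int_0^te^{As}BB^Te^{A^Ts}ds$. For $t>\tau$ and $z\in\R^d$, let
\[
\sigma_\tau(t,z):=\inf\Big\{\int_\tau^tw^T\Sigma w\,ds\ \Big|\ w=M(\tfrac{d}{ds})\ell+Ce^{Fs}z,\ \ \ell=0\text{ on }(-\infty,\tau]\Big\},
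\]
and let $\Z_\tau$ be the set of $z$ for which $\sigma_\tau(\cdot,z)$ is eventually bounded below. By time-invariance,
\begin{equation}\label{eq:shift}
\sigma_\tau(t,z)=\sigma_0(t-\tau,e^{F\tau}z),\qquad \Z_\tau=e^{-F\tau}\Z_0 .
\end{equation}

\begin{lem}\label{lem:cost}
Write $z(s):=e^{Fs}z$. For all $t>\tau$,
\begin{equation}\label{eq:cost}
\sigma_\tau(t,z)=\int_\tau^tz(s)^TC^T\Sigma Cz(s)\,ds+\inf_p\Big(p^T\big(X+E^TW(t-\tau)^{-1}E\big)p+2p^TNz(t)\Big).
\end{equation}
If (III) holds, then the infimum equals $-z(t)^T\Gamma(W(t-\tau))z(t)$.
\end{lem}

\begin{proof}
By \eqref{eq:shift} we may take $\tau=0$. Let $\ell$ vanish on $(-\infty,0]$, and let $v:=D(\dt)\ell$ and $p:=(J(\dt)\ell)(t)$. Integrating the identities \eqref{eq:X} and \eqref{eq:N} gives
\begin{equation}\label{eq:identity}
\int_0^tw^T\Sigma w\,ds=\int_0^t|v|^2ds+p^TXp+2p^TNz(t)+\int_0^tz(s)^TC^T\Sigma Cz(s)\,ds .
\end{equation}
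Let $\mathcal{S}\subset\mathcal{L}_2([0,t],\R^r)\times\R^{m\nu}$ be the space of pairs $(v,p)$ that arise in this way. Let $\mathcal{S}'$ be the closed subspace defined by $Ep=\int_0^te^{A(t-s)}Bv(s)\,ds$. The function $x:=EJ(\dt)\ell$ satisfies $\dot x=Ax+Bv$ and $x(0)=0$, so $\mathcal{S}\subset\mathcal{S}'$. We claim that $\mathcal{S}$ is dense in $\mathcal{S}'$.

Let $(h,c)$ be orthogonal to $\mathcal{S}$. Taking $\ell$ supported in $(0,t)$ shows that $D^\star(\dt)h=0$ on $(0,t)$ in the sense of distributions. Since $D$ has full row rank, some polynomial left multiple of $D^\star$ is a non-zero scalar polynomial times $I$. So $h$ is an exponential polynomial. Let $f$ be the Laplace transform of $s\mapsto h(t-s)^T$. Then $f$ is strictly proper, and the differential equation for $h$ says that $fD$ is polynomial. By Lemma \ref{lem:data}, there exists $\gamma\in\R^n$ with
\[
fD=\gamma^TEJ=\gamma^T(\xi I-A)^{-1}BD .
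\]
Hence $f=\gamma^T(\xi I-A)^{-1}B$, i.e., $h(s)^T=\gamma^Te^{A(t-s)}B$. The inner product of $(h,c)$ with any $(v,p)\in\mathcal{S}'$ is therefore $(\gamma^TE+c^T)p$. This vanishes on $\mathcal{S}$, where $p$ takes every value. So it vanishes on $\mathcal{S}'$, which proves the claim.

The right-hand side of \eqref{eq:identity} is continuous in $(v,p)$, so its infimum may be taken over $\mathcal{S}'$. There, the least value of $\int_0^t|v|^2ds$ for given $p$ is $p^TE^TW(t)^{-1}Ep$. This gives \eqref{eq:cost}, and the last statement follows from \eqref{eq:Gamma}.
\end{proof}

\begin{lem}\label{lem:Z}\leavevmode
\begin{enumerate}[label=\arabic*.,nosep]
\item $\B$ is weakly dissipative if and only if $\bigcup_{\tau\in\N}\Z_\tau=\R^d$, and in this case (III) holds.
\item $\B$ is dissipative if and only if $\Z_0=\R^d$.
\end{enumerate}
\end{lem}

\begin{proof}
We begin with an estimate. Let $w=M(\dt)\ell+Ce^{Ft}z$, and let $\hat w\in\B$ agree with $w$ on $(-\infty,\tau+1)$. By note A1, $\hat w=M(\dt)\hat\ell+Ce^{Ft}z$ with $\hat\ell=\ell$ on that interval. Let $\chi$ be smooth, equal to $0$ on $(-\infty,\tau]$ and to $1$ on $[\tau+\frac12,\infty)$, and let $\tilde w:=M(\dt)(\chi\ell)+Ce^{Ft}z$. The trajectory $M(\dt)(\chi\hat\ell)+Ce^{Ft}z$ equals $\tilde w$ up to time $\tau+1$ and $\hat w$ thereafter. Hence
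\begin{equation}\label{eq:cut}
\int_{\tau+1}^t\hat w^T\Sigma\hat w\,ds\geq\sigma_\tau(t,z)-\int_\tau^{\tau+1}\tilde w^T\Sigma\tilde w\,ds\qquad(t\geq\tau+1).
\end{equation}

\textbf{Statement 1.} If every $z$ lies in some $\Z_\tau$, then \eqref{eq:cut} with $\hat w=w$ shows that $\int_{t_0}^tw^T\Sigma w\,ds$ is eventually bounded below. It is continuous in $t$, so $\B$ is weakly dissipative.

Conversely, suppose that $z\notin\Z_\tau$ for all $\tau\in\N$. We construct integers $0=\tau_1<\tau_2<\cdots$ and smooth functions $\ell_k$ supported in $[\tau_k,\tau_{k+1}]$. Given $\tau_k$ and $\ell_1,\ldots,\ell_{k-1}$, let $s_k$ be the supply of $M(\dt)\sum_{i<k}\ell_i+Ce^{Ft}z$ over $[0,\tau_k]$. As $z\notin\Z_{\tau_k}$, there exist $t_k>\tau_k$ and $\ell_k$ vanishing on $(-\infty,\tau_k]$ such that the supply of $M(\dt)\ell_k+Ce^{Ft}z$ over $[\tau_k,t_k]$ is less than $-k-s_k$. Choose an integer $\tau_{k+1}>t_k$, and cut $\ell_k$ off smoothly between $t_k$ and $\tau_{k+1}$. Then the supply of $M(\dt)\sum_k\ell_k+Ce^{Ft}z$ over $[0,t_k]$ is less than $-k$ for every $k$. So $\B$ is not weakly dissipative.

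Now let the sets $\Z_\tau$ cover $\R^d$. Taking $z=0$ in \eqref{eq:cost} shows that $X+E^TW(t)^{-1}E\geq0$ for large $t$. Since $W(t)^{-1}\to0$ (note B3), we obtain $X\geq0$. If $Xp=0$ and $Ep=0$, then \eqref{eq:cost} shows that, for each $z$, $p^TNe^{Ft}z=0$ for all large $t$. By analyticity this holds at $t=0$. So $N^Tp=0$, and (III) holds.

\textbf{Statement 2.} If $\B$ is dissipative, then Definition \ref{def:diss} with $w=Ce^{Ft}z$ and $t_0=0$ gives $z\in\Z_0$. Conversely, let $\Z_0=\R^d$. Then (III) holds by statement 1. So $\sigma_0(\cdot,z)$ is continuous on $[1,\infty)$ by Lemma \ref{lem:cost}, and is therefore bounded below there. Thus \eqref{eq:cut} with $\tau=0$ gives the bound in Definition \ref{def:diss} for $t_0=1$. The bound for other $t_0$ follows by time-invariance.
\end{proof}

\section{Proof of the dissipative behavior theorem}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:1}]
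By Lemmas \ref{lem:nec} and \ref{lem:Z}, conditions (I)--(III) are necessary in both statements, so we assume that they hold.

\textbf{Removal of the oscillations in $W$.} We show that there is an integer $c>0$ with
\begin{equation}\label{eq:sandwich}
0<W(t-c)\leq V(t)\leq W(t+c)\qquad\text{for all }t>c .
\end{equation}
Since $Y_A$ is an average, $e^{As}Y_Ae^{A^Ts}=e^{A_\re s}Y_Ae^{A_\re^Ts}$. So \eqref{eq:avg} gives $W(t)=V(t)+e^{At}\Delta_Ae^{A^Tt}$. Also, $W(t+c)=W(t)+e^{At}W(c)e^{A^Tt}$. It follows that
\[
W(t+c)-V(t)=e^{At}\big(W(c)+\Delta_A\big)e^{A^Tt},\qquad V(t+c)-W(t)=e^{At}V(c)e^{A^Tt}.
\]
By note B2, $Y_A\geq0$ and the image of $Y_A$ contains that of $B$. So $(A,Y_A^{1/2})$ is controllable, and its Gramian on $[0,c]$ is $V(c)+\Delta_A$. By note B3, both $W(c)+\Delta_A$ and $V(c)$ are positive definite for large $c$. This proves \eqref{eq:sandwich}.

\textbf{Comparison of $\sigma_\tau$ with $\Omega$.} Let $z(s):=e^{Fs}z$ and $y:=e^{F_\im t}z$, so that $z(t)=e^{F_\re t}y$. By \eqref{eq:avg} and the invariance of $Y_F$ under $\T$,
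\[
\int_0^tz(s)^TC^T\Sigma Cz(s)\,ds=y^TH(t)y-z^T\Delta_Fz .
\]
Let $\kappa_\tau(z):=z^T\Delta_Fz+\int_0^\tau z(s)^TC^T\Sigma Cz(s)\,ds$, which is a quadratic form that does not depend on $t$. By Lemma \ref{lem:cost},
\[
\sigma_\tau(t,z)+\kappa_\tau(z)=y^TH(t)y-z(t)^T\Gamma(W(t-\tau))z(t).
\]
As $\Gamma$ is non-decreasing, \eqref{eq:sandwich} now gives, for $t>\tau+c$,
\begin{equation}\label{eq:compare}
\sigma_{\tau-c}(t,z)+\kappa_{\tau-c}(z)\leq(e^{F_\im t}z)^T\Omega(t,\tau)(e^{F_\im t}z)\leq\sigma_{\tau+c}(t,z)+\kappa_{\tau+c}(z).
\end{equation}
Let $\Y_\tau$ be the set of $z$ for which the middle term is eventually bounded below. Then $\Z_{\tau-c}\subset\Y_\tau\subset\Z_{\tau+c}$. By \eqref{eq:shift} and Lemma \ref{lem:Z}, $\B$ is dissipative if and only if $\Y_0=\R^d$, and weakly dissipative if and only if $\bigcup_{\tau\in\N}\Y_\tau=\R^d$.

\textbf{Sufficiency.} The middle term of \eqref{eq:compare} is at least $\mu(t,\tau,z)$. Also, $V$ is non-decreasing, so $\Omega$ and $\mu$ are non-decreasing in $\tau$, and $\tau$ in (IV$'$) may be taken in $\N$. Hence (IV) implies dissipativity, and (IV$'$) implies weak dissipativity.

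\textbf{Necessity.} Let $\mathcal{I}$ be $\{0\}$ for statement 1, and $\N$ for statement 2. Suppose there is a $z$ such that $\mu(\cdot,\tau,z)$ is not eventually bounded below for any $\tau\in\mathcal{I}$. We will find a point of the compact set $\T z$ outside $\bigcup_{\tau\in\mathcal{I}}\Y_\tau$. For $\tau\in\mathcal{I}$ and $k\in\N$, let
\[
O_{\tau,k}:=\big\{z'\in\T z\ \big|\ (e^{F_\im t}z')^T\Omega(t,\tau)(e^{F_\im t}z')<-k\text{ for some }t>\tau+c+k\big\}.
\]
This set is open in $\T z$. To see that it is dense, note that $\T z$ is semialgebraic (note B1) and that $\Omega(\cdot,\tau)$ is definable in the real exponential field. By note C1, $\mu(t,\tau,z)\to-\infty$, and we can choose $y(t)\in\T z$ with $y(t)^T\Omega(t,\tau)y(t)=\mu(t,\tau,z)$ so that $y(t)$ has a limit $y_\infty$. Any point of $\T z$ has the form $\theta y_\infty$ with $\theta\in\T$. By note B1, there are $t_i\to\infty$ with $e^{-F_\im t_i}\to\theta$. The points $e^{-F_\im t_i}y(t_i)$ converge to $\theta y_\infty$, and they lie in $O_{\tau,k}$ for large $i$. So $O_{\tau,k}$ is dense. By Baire's theorem, the sets $O_{\tau,k}$ have a common point. This point is not in $\Y_\tau$ for any $\tau\in\mathcal{I}$.
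\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ss}]
The first statement follows from Theorem \ref{thm:1} and Section \ref{sec:def}. For the second, we may again assume (I)--(III). As $S_a$ is homogeneous of degree two, a locally bounded storage function exists if and only if $S_a(x)\leq K|x|^2$ for all $x$. We claim that this is equivalent to
\begin{equation}\label{eq:unif}
\sigma_0(t,z)\geq-K|z|^2\qquad\text{for all }z\in\R^d\text{ and }t\geq1 .
\end{equation}
The trajectories in the definition of $\sigma_0(t,z)$ all start from the same state, which is linear in $z$. So the bound on $S_a$ implies \eqref{eq:unif}. Conversely, choose $\ell$ and $z$ linearly in $x_0$ so that $M(\dt)\ell+Ce^{Ft}z$ has state $x_0$ at time $1$. Then \eqref{eq:unif} and \eqref{eq:cut} with $\tau=0$ bound $S_a(x_0)$ by a quadratic form in $x_0$. This proves the claim.

The quadratic form $\sigma_0(t,\cdot)$ is continuous in $t$, so only large $t$ matter in \eqref{eq:unif}. Since $e^{F_\im t}$ and its inverse are bounded, \eqref{eq:shift} and \eqref{eq:compare} show that \eqref{eq:unif} is equivalent to the stated bound on $\Omega(t,0)$.
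\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Here $\spec(F)\subset\C_-$, so the integral in \eqref{eq:cost} is bounded by $K|z|^2$ for fixed $\tau$. If $X\geq0$, we write $\|p\|_t^2:=p^TXp+|W(t)^{-1/2}Ep|^2$, and we consider the inequality
\begin{equation}\label{eq:dual}
|e^{F^Tt}N^Tp|\leq K\|p\|_t\qquad\text{for all }p\in\R^{m\nu}\text{ and }t\geq1 .
\end{equation}
This implies (III). Given (III), it is equivalent by \eqref{eq:Gamma} to the boundedness of $e^{F^Tt}\Gamma(W(t))e^{Ft}$ on $[1,\infty)$, and hence to \eqref{eq:unif}.

$1\Rightarrow2$. Immediate.

$2\Rightarrow3$. Conditions (I)--(III) hold by Lemmas \ref{lem:nec} and \ref{lem:Z}. The set $\Z_\tau$ consists of those $z$ for which $z(t)^T\Gamma(W(t-\tau))z(t)$ is bounded as $t\to\infty$. As $\Gamma\geq0$, this is a subspace. Countably many proper subspaces cannot cover $\R^d$, so some $\Z_\tau$ equals $\R^d$. Then $\Z_0=\R^d$ by \eqref{eq:shift}, so \eqref{eq:dual} holds. For $p\in\mathcal{N}$ and $t\geq1$, note B4 gives $\|p\|_t\leq K|e^{-At}Ep|$. This proves \eqref{eq:gap} for $t\geq1$. The case $t=1$ gives $|N^Tp|\leq K|Ep|$ on $\mathcal{N}$, which covers $0\leq t\leq1$.

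$3\Rightarrow1$. Let $P_a$ be the spectral projector of $A$ for the eigenvalues with real part at most $a$, and let $P_+:=I-P_0$. Then $\mathcal{N}=\ker X\cap\ker P_0E$. Write $p=p_1+p_2$ with $p_1\in\mathcal{N}$ and $p_2\perp\mathcal{N}$, and let $t\geq1$. By note B4,
\[
|p_2|\leq K\big(|X^{1/2}p|+|P_0Ep|\big)\leq Kt^n\|p\|_t .
\]
Both $e^{F^Tt}$ and $e^{-At}P_+$ are $O(e^{-\epsilon t})$ for some $\epsilon>0$, and $Ep_1=P_+Ep-P_+Ep_2$. So \eqref{eq:gap}, applied to $p_1$, and note B4 give
\[
|e^{F^Tt}N^Tp|\leq K|e^{-At}P_+Ep|+Ke^{-\epsilon t}|p_2|\leq K\|p\|_t .
\]
Thus \eqref{eq:dual} and \eqref{eq:unif} hold, and $\B$ is dissipative by Lemma \ref{lem:Z}. In the state-space case, \eqref{eq:unif} also gives a locally bounded storage function, as shown in the proof of Corollary \ref{cor:ss}.

\textbf{Statements (i) and (ii).} Evidently \eqref{eq:gap} implies $\beta\geq\alpha$. For the converse statements, note that $\{p\in\mathcal{N}\mid\alpha(p)>a\}=\mathcal{N}\cap\ker P_aE$. These subspaces are nested, so $\mathcal{N}$ has a basis $(p_k)$ that contains a basis for each of them. Under either hypothesis, $N^Tp_k=0$ whenever $\alpha(p_k)=\infty$. Let $p=\sum_kc_kp_k$, and consider a $k$ with $N^Tp_k\neq0$, so $a:=\alpha(p_k)<\infty$. The linear functional $p\mapsto c_k$ vanishes on $\mathcal{N}\cap\ker P_aE$. Hence
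\[
|c_k|\leq K|P_aEp|\leq K(1+t)^ne^{at}|e^{-At}Ep|,\qquad |e^{F^Tt}N^Tp_k|\leq K(1+t)^de^{-\beta(p_k)t}.
\]
The polynomial factors can be omitted if $A$ and $F$ are diagonalizable. Multiplying these bounds and summing over $k$ gives \eqref{eq:gap} under either hypothesis.
\end{proof}

The negative results all come from one construction.

\begin{lem}\label{lem:gadget}
Let $S$, $L$ and $G$ be real matrices, with $S$ diagonalizable over $\C$ and $\spec(S)\subset j\R$. Let $\T_S$ be the closure of $\{e^{St}\mid t\in\R\}$. Consider the system
\[
\dot x_1=(2I+S)x_1,\qquad\dot x_2=x_2,\qquad\dot x_3=0,
\]
with supply rate $\dt\big(|Lx_1-Gx_2|^2+x_2^Tx_3\big)$.
\begin{enumerate}[label=\arabic*.,nosep]
\item Suppose that $Lz_1=0$, $z_2\neq0$ and $L\Lambda z_1=Gz_2$, where $e^{\Lambda s}\in\T_S$ for all $s\in\R$. Then the system is not dissipative.
\item If the system is not dissipative, then there exist $z_1\in\ker L$, $z_2\neq0$, real $\lambda_i\to\infty$, and $\theta_i\to I$ in $\T_S$, such that $\lambda_iL\theta_iz_1\to Gz_2$.
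\end{enumerate}
\end{lem}

\begin{proof}
Here $m=0$, so (I)--(III) are vacuous. We may take $C=I$, $F=\diag(2I+S,I,0)$, $Y_F=0$, and $\Delta_F$ the matrix of the quadratic form whose derivative is the supply rate. Then
\[
\mu(t,0,z)=\min_{\theta\in\T_S}\big|e^{2t}L\theta z_1-e^tGz_2\big|^2+e^tz_2^Tz_3 .
\]
For statement 1, take $\theta=\exp(e^{-t}\Lambda)$ and $z_3=-z_2$. The first term is then bounded, so $\mu\to-\infty$, and Theorem \ref{thm:1} applies.

For statement 2, Theorem \ref{thm:1} gives $z$ and $t_i\to\infty$ with $\mu(t_i,0,z)<0$. So $z_2\neq0$, and there are $\theta_i\in\T_S$ with $|e^{t_i}L\theta_iz_1-Gz_2|^2\leq e^{-t_i}|z_2^Tz_3|\to0$. Pass to a subsequence with $\theta_i\to\theta$, and replace $z_1$ by $\theta z_1$ and $\theta_i$ by $\theta_i\theta^{-1}$. Then $Lz_1=\lim L\theta_iz_1=0$.
\end{proof}

\begin{proof}[Proof of the claim in Example \ref{ex:rat}]
This is the system of Lemma \ref{lem:gadget} with $x_1=(v_1,v_2)\in\C^2\cong\R^4$, $S=\diag(j,j\omega)$, $Lx_1=\col(\Im v_1,\Im v_2,\Re v_1-\Re v_2)$ and $G=\col(0,1,0)$. The kernel of $L$ consists of the vectors $(a,a)$ with $a$ real.

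If $\omega$ is irrational, then $\T_S$ contains every pair of rotations. Statement 1 of the lemma applies with $z_1=(1,1)$, $z_2=1$ and $\Lambda=\diag(0,j)$, so the system is not dissipative.

If $\omega$ is rational, then $e^{St}$ is periodic, so $\theta_i\to I$ in $\T_S$ implies that $\theta_i=e^{Ss_i}$ with $s_i\to0$. Were the system not dissipative, statement 2 would give $\lambda_ia\sin s_i\to0$ and $\lambda_ia\sin\omega s_i\to z_2\neq0$. This is impossible, as $|\sin\omega s_i|\leq2|\omega||\sin s_i|$ for large $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
\textbf{Statement 1.} We compute with real algebraic numbers. The matrix $M$ comes from a Smith form. Condition (I) is decided by note C2. Condition (II) need only be checked for the last $m-r$ rows of the matrix $U_1^{-1}$ in the proof of Lemma \ref{lem:data}, and this is a divisibility test (note A2).

Suppose that (I) and (II) hold. The requirements on $D$ form a first-order condition on its finitely many coefficients, so a $D$ with algebraic coefficients can be found by note C2. The remaining matrices in Lemma \ref{lem:data} and in \eqref{eq:avg} are obtained from the constructions given, which use only roots of polynomials and linear algebra. So (III) can be checked. By note B1, we can also compute polynomial equations for $\T$.

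The entries of $H(t)$, $e^{F_\re t}$ and $V(t-\tau)$ are polynomials, with algebraic coefficients, in $t$, $\tau$, $e^{\rho_it}$ and $e^{-\rho_i\tau}$, for finitely many real algebraic $\rho_i$. So the statement ``$V(t-\tau)>0$ and $\mu(t,\tau,z)\geq-K$'' is a formula of the ordered field $\R$ in these quantities, $z$ and $K$. Replace each $e^{-\rho_i\tau}$ by a free variable $u_i$. Use note C3 to eliminate the quantifier ``for all large $t$'', and then quantify $K$ existentially. The result is a formula $\psi(z,\tau,u)$ such that $\psi(z,\tau,(e^{-\rho_i\tau})_i)$ holds if and only if $\mu(\cdot,\tau,z)$ is eventually bounded below.

Condition (IV) is the sentence $\forall z\,\psi(z,0,(1,\ldots,1))$. As $\mu$ is non-decreasing in $\tau$, condition (IV$'$) says that, for each $z$, $\psi(z,\tau,(e^{-\rho_i\tau})_i)$ holds for all large $\tau$. A second application of note C3 turns this into a sentence of the ordered field $\R$. Both sentences are decidable by note C2, and Theorem \ref{thm:1} completes the proof.

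\textbf{Statement 2.} The two properties coincide for $\dot w=A_sw$. We use the NP-complete partition problem \citep{Karp}: given $a\in\mathbb{Z}^k$, is there an $\varepsilon\in\{-1,1\}^k$ with $a^T\varepsilon=0$? Let $G_1,\ldots,G_l$ be a rational basis of
\[
\mathcal{G}:=\{Y\in\R^{k\times k}\mid Y=Y^T,\ Ya=0,\ Y_{11}=\cdots=Y_{kk}\}.
\]
A symmetric matrix of rank one has the form $\pm vv^T$. So $\mathcal{G}$ contains a matrix of rank one if and only if the partition problem has a solution.

In Lemma \ref{lem:gadget}, let $x_1=(U_1,U_2)$ be a pair of $k\times k$ matrices. Let $P$ be the diagonal matrix of the first $k$ primes, let $\partial U_1$ be the matrix of differences of consecutive rows of $U_1$, and define
\[
S(U_1,U_2):=(U_2,-PU_1),\qquad L(U_1,U_2):=(U_2,\partial U_1),\qquad Gx_2:=\Big(\sum_i(x_2)_iG_i,\ 0\Big).
\]
These data are rational and computable in polynomial time. The kernel of $L$ consists of the pairs $(\mathbf{1}v^T,0)$, where $v\in\R^k$ and $\mathbf{1}$ is the vector of ones. Under $e^{St}$, the $i$th rows of $U_1$ and $U_2$ oscillate with frequency $\sqrt{P_{ii}}$. These frequencies are linearly independent over $\Q$ \citep{Bes}. So, by note B1, $\T_S$ consists of the maps that advance the $k$ oscillations by independent amounts. In particular, for each real diagonal $\Theta$, the map $\Lambda(U_1,U_2):=(\Theta U_2,-\Theta PU_1)$ satisfies $e^{\Lambda s}\in\T_S$.

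Now $L\Lambda(\mathbf{1}v^T,0)=(-\Theta P\mathbf{1}v^T,0)$, and every matrix of rank one has the form $-\Theta P\mathbf{1}v^T$. So if $\mathcal{G}$ contains such a matrix, then the system is not dissipative, by statement 1 of Lemma \ref{lem:gadget}. Conversely, for any $\theta\in\T_S$, every row of the second component of $\theta(\mathbf{1}v^T,0)$ is a multiple of $v^T$. So if the system is not dissipative, then statement 2 of that lemma gives a non-zero member of $\mathcal{G}$ that is a limit of matrices of rank at most one. This member has rank one. Thus the system is dissipative if and only if the partition problem has no solution.

\textbf{Statement 3.} In addition to $k_1,\ldots,k_s$, introduce a variable for each monomial in them of degree between $2$ and $\deg f$. Impose equations that define each new variable as the product of two variables of lower degree. The equation $f=0$ is then affine in $k=(k_1,\ldots,k_l)$. So every equation has the form $e_1e_2+e_3=0$, where the $e_i$ are affine in $k$ with integer coefficients. To each equation we assign the system
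\[
\dot x_0=x_0,\qquad\dot x_1=-x_1+2e_1x_0,\qquad\dot x_2=-x_2+2e_2x_1+2e_3x_0,
\]
with supply rate $-x_2^2$. Here $x_1-e_1x_0$ and $x_2-(e_1e_2+e_3)x_0$ decay exponentially. So this system is dissipative if and only if the equation holds. To each $i\leq s$ we assign the system of Example \ref{ex:rat} with $\omega=k_i$, which is dissipative if and only if $k_i\in\Q$.

Take the direct sum of all these systems and add their supply rates. The sum is dissipative if and only if each summand is. Its equations are affine in $k$. If $x$ is its state and $w:=\col(x,\dot x)$, then its supply rate is a rational quadratic form in $w$ that does not depend on $k$. This family has the required property.
\end{proof}

\section{Conclusions}

For controllable linear systems, and for passive systems described by square polynomial matrices, dissipativity is a semialgebraic property. We have determined what it is for all linear ordinary differential equations with constant coefficients and all quadratic supply rates. In addition to three algebraic conditions, there is a growth condition. This compares decay rates when the system is stabilizable, and it can involve rational relations between frequencies when it is not. The conditions are decidable for rational data, but coNP-hard. The exact complexity of the problem is left open.

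\appendix

\section{Polynomial matrices and behaviors}

\noindent\textbf{A1.} \citep[See][Chapters 3 and 5.]{PW} Let $R=U_1R_0U_2$ be a Smith form, where $U_1,U_2$ are unimodular and the non-zero entries of $R_0$ are its first $q-m$ diagonal entries $d_i$. In the variables $\col(v,\ell):=U_2(\dt)w$, the behavior \eqref{eq:B} is given by $d_i(\dt)v_i=0$, with $\ell\in\mathcal{C}^\infty(\R,\R^m)$ free. Let $M$ consist of the last $m$ columns of $U_2^{-1}$. Then $\B=\B_c\oplus\B_a$, where the \emph{controllable part} $\B_c$ is the image of $M(\dt)$, and $\B_a$ (given by $\ell=0$) is a finite-dimensional space of exponential polynomials. Their exponents are the roots of the $d_i$, called the \emph{uncontrollable modes}. $\B$ is \emph{stabilizable} if these all lie in $\C_-$. If $w\in\B$ vanishes on an open interval, then $v=0$ by analyticity, so $w=M(\dt)\ell$ with $\ell$ vanishing on that interval.

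\medskip\noindent\textbf{A2.} A polynomial row vector annihilates $\B$ if and only if it equals $h^TR$ for some polynomial $h$. Indeed, in the variables of note A1, both properties say that its $i$th entry is divisible by $d_i$ for $i\leq q-m$ and that its other entries are zero.

\medskip\noindent\textbf{A3.} Let $\Pi=\Pi^\star\in\R^{m\times m}[\xi]$ have rank $r$ over $\R(\xi)$ and be non-negative on the imaginary axis. By \citet[Theorem 2]{Youla}, $\Pi(-\xi)=Z^\star(\xi)Z(\xi)$ for some $Z\in\R^{r\times m}[\xi]$ with full row rank in the open right-half plane. Then $D(\xi):=Z(-\xi)$ satisfies $\Pi=D^\star D$ and has full row rank on $\C_-$.

\section{Matrix exponentials and Gramians}

\noindent\textbf{B1.} For a real square matrix $F$, let $F_\im$ act as $j\Im\lambda$ on the generalized eigenspace of each eigenvalue $\lambda$, and let $F_\re:=F-F_\im$. These matrices are real, they commute, and $F_\re$ has real spectrum. The closure $\T$ of $\{e^{F_\im t}\mid t\in\R\}$ is a compact abelian group. Choose a basis in which $F_\im=\diag(j\omega_1,\ldots,j\omega_d)$. By Kronecker's theorem, $\T$ consists of the matrices $\diag(\theta_1,\ldots,\theta_d)$ such that $|\theta_i|=1$, and $\prod_i\theta_i^{a_i}=1$ for all $a\in\mathbb{Z}^d$ with $\sum_ia_i\omega_i=0$. Moreover, $\{e^{-F_\im t}\mid t>t_0\}$ is dense in $\T$ for every $t_0$. It suffices to impose the relations for a basis of the lattice of such $a$, so $\T$ is a real algebraic set. If the $\omega_i$ are algebraic, then such a basis is computed by writing them in a $\Q$-basis of the number field they generate \citep[cf.][Proposition 3.1]{AKOW}.

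\medskip\noindent\textbf{B2.} Let $Y$ be real and symmetric, and let $\bar Y:=\int_\T\theta^TY\theta\,d\theta$ (Haar probability measure), which is also the time average of $e^{F_\im^Tt}Ye^{F_\im t}$. Then $Y=\bar Y+F^T\Delta+\Delta F$ for some symmetric $\Delta$. To see this, let $\mathcal{L}_\im(Y):=F_\im^TY+YF_\im$, and define $\mathcal{L}_\re$ similarly. On symmetric matrices, $\mathcal{L}_\im$ is diagonalizable over $\C$ with imaginary eigenvalues, and $Y\mapsto\bar Y$ is the projection onto its kernel along its image. The operator $\mathcal{L}_\re$ commutes with $\mathcal{L}_\im$ and has real eigenvalues. So $\mathcal{L}_\re+\mathcal{L}_\im$ is invertible on that image, which contains $Y-\bar Y$. If $Y\geq0$, then $\bar Y\geq0$ and $\ker\bar Y\subset\ker Y$, because the integrand is continuous, non-negative, and equal to $Y$ at $\theta=I$. The second equation in \eqref{eq:avg} is obtained with $A^T$ in place of $F$.

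\medskip\noindent\textbf{B3.} Let $(A,B)$ be controllable with $\spec(A)\subset\overline{\C}_+$, and let $W(t):=\int_0^te^{As}BB^Te^{A^Ts}ds$. Then the least eigenvalue of $W(t)$ tends to $\infty$. Indeed, if $v\neq0$, then $B^Te^{A^Ts}v$ is a non-zero exponential polynomial with no exponent in $\C_-$, so it is not square integrable on $[0,\infty)$. Thus $v^TW(t)v$ increases to $\infty$, and by compactness it does so uniformly on the unit sphere.

\medskip\noindent\textbf{B4.} In note B3, let $A\in\R^{n\times n}$, let $P_0$ be its spectral projector for the imaginary axis, and let $P_+:=I-P_0$. There exists $K$ such that, for all $x\in\R^n$ and $t\geq1$,
\begin{gather*}
|W(t)^{-1/2}x|\leq K|e^{-At}x|,\\
|e^{-At}P_+x|\leq K|W(t)^{-1/2}x|,\qquad|P_0x|\leq Kt^n|W(t)^{-1/2}x| .
\end{gather*}
The first bound holds as $W(t)\geq e^{A(t-1)}W(1)e^{A^T(t-1)}$. The second holds as
\[
e^{-At}P_+W(t)P_+^Te^{-A^Tt}=\int_0^te^{-As}P_+BB^TP_+^Te^{-A^Ts}ds
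\]
is bounded. The third holds as $P_0W(t)P_0^T=O(t^{2n})$.

\section{Real exponentials and decision procedures}

\noindent\textbf{C1.} A set or function is \emph{definable in the real exponential field} if it is described by a first-order formula built from $+$, $\times$, $<$, $\exp$ and real constants. This structure is o-minimal \citep{Wil}. Consequently, every definable real function on a half-line has a limit in $[-\infty,\infty]$ as $t\to\infty$, and every definable family of non-empty sets has a definable selection \citep[Chapters 3 and 6]{vdD}.

\medskip\noindent\textbf{C2.} Formulas of the ordered field $\R$ with real algebraic coefficients admit effective quantifier elimination. In particular, such sentences are decidable, and a point with algebraic coordinates can be computed in any non-empty set defined by such a formula \citep{BPR}.

\medskip\noindent\textbf{C3.} Let $\varphi(v,t,u_1,\ldots,u_k)$ be a formula as in note C2, and let $\rho_1,\ldots,\rho_k$ be real algebraic numbers. Then one can compute a formula of the same kind, in the variables $v$, that holds if and only if $\varphi(v,t,e^{\rho_1t},\ldots,e^{\rho_kt})$ holds for all large $t$. To see this, first make $\varphi$ quantifier-free. After the substitution, each polynomial in $\varphi$ is a finite sum $\sum c_{\rho,i}(v)t^ie^{\rho t}$ over distinct pairs $(\rho,i)$, with polynomial coefficients $c_{\rho,i}$. The pairs can be effectively ordered by growth. For large $t$, the sign of the sum is that of its first non-zero coefficient, or zero if there is none. This is a polynomial sign condition on $v$. Substituting these eventual signs into $\varphi$ gives the required formula. This is the argument of \citet[Theorem 4.1]{AKOW}, with parameters.

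\end{document}
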